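# Vorticity Is Necessary for Low-Strain Generative Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao and Choi bound the Euler error of a generative flow by a truncation term times an amplification factor that is exponential in the strain. They suggest suppressing strain, and suppressing vorticity as well, for instance through a gradient parameterization. We show that these two goals can be incompatible, whatever the coupling, probability path or schedule. In every dimension $d\ge2$ we construct smooth Swiss rolls $\nu_n$ that are reached from the Gaussian with amplification factor one. Every irrotational flow to $\nu_n$ has amplification factor at least $e^{cn^2}$ in the plane and at least $(\log n)^c$ in higher dimensions. In the plane, the least possible sum of expansive strain and vorticity is $\Theta(n^2)$, and the obstruction also gives a tradeoff between step count and Lipschitz constant for gradient Euler samplers. Finally, for every $\varepsilon>0$ and $d\geq 2$ we give a smooth target that is reached with strain of norm at most $\varepsilon$, although every irrotational flow to it has infinite total strain.

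## 1 Introduction

Flow matching [1] produces samples by integrating a velocity field $v$ from Gaussian noise. Tao and Choi [2] split $\nabla v$ into the strain $S$ and the vorticity $\Omega$, and observe that only the largest eigenvalue of $S$ enters the exponential factor in the leading Euler error. They arrange fields in a hierarchy that improves from general fields, to irrotational optimal transport (OT) fields, to fields with neither strain nor vorticity.

The hierarchy does not say which of these fields are available for a given target. Dropping vorticity looks harmless, since gradient fields can realize any sufficiently regular probability path [3]. This leaves a basic question: *if a target can be reached with little strain, can it be reached with little strain and no vorticity?*

The answer is no in every dimension $d\ge2$. The mechanism has three parts:

- **Vorticity can wind without stretching.** A Gaussian can be rolled onto a drum while no pairwise distance ever increases.
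- **The target forces the winding.** Any other transport must wind too, unless it stretches enough to cross the nearly empty gaps of the roll.
- **Without vorticity, winding costs strain.** Little of this strain can be compressive, because compression is recorded in the target density.

**Contributions.**

1. An explicit **non-expanding flow** to a Swiss roll (Theorem 1).
2. **Lower bounds for all flows** to this target: a tradeoff of optimal order in the plane (Theorem 2), and an unbounded separation in every higher dimension (Theorem 3).
3. An **infinite separation** when strain is measured by its full norm (Theorem 4).
4. Consequences for **gradient Euler samplers** (Theorem 5) and for the **vorticity penalty** (Proposition 6).

## 2 Background

**Strain and Vorticity.** Let $v$ and $\nabla_xv$ be continuous on $[0,1]\times\mathbb R^d$. Let $S$ and $\Omega$ be the symmetric and antisymmetric parts of $\nabla_xv$. With operator norms, put

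$$K=\int_0^1\sup_x\lambda_{\max}(S)_+\,dt,\qquad \Sigma=\int_0^1\sup_x\|S\|\,dt,\qquad W=\int_0^1\sup_x\|\Omega\|\,dt .$$

We call $e^K$ the *amplification factor*. In the notation of [2], $K\le\max(\mu_+,0)$. The field is *irrotational* if $W=0$.

**Flows.** By a *flow* we mean such a field with $K<\infty$. Its solution maps $X_t$ exist for all $t\in[0,1]$. They are injective and $C^1$, with $\det DX_t>0$. The logarithmic norm estimate [4] gives

$$|X_tx-X_ty|\le e^K|X_{t'}x-X_{t'}y|\qquad(t'\le t).\tag{1}$$

We write $\gamma$ for the standard Gaussian and its density, and $T=X_1$. The output law $T_\#\gamma$ has density $p(Tx)=\gamma(x)/\det DT(x)$. A *flow to $\nu$* is one with $T_\#\gamma=\nu$.

**Signed Bounds.** Taking the positive part in $K$ loses nothing. Suppose $\lambda_{\max}(S)\le\mu(t)$ with $\mu$ continuous and of either sign. Multiplying $X_t$ by $\exp(t\int_0^1\mu-\int_0^t\mu)$ gives a flow with the same $T$, the same $W$, and $K\le(\int_0^1\mu)_+$.

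**Conventions.** Constants $c,C>0$ depend only on $d$, and $n$ is sufficiently large in terms of $d$. We write $B_r$ for the centered open ball, and $(\zeta,z)\in\mathbb C\times\mathbb R^{d-2}$ for a point of $\mathbb R^d$.

## 3 Main Results: The Cost of Removing Vorticity

### 3.1 Expansive Strain

**Theorem 1 (Rolling without Expansion).** *For every $d\ge2$ there is a smooth, uniformly Lipschitz field with $K=0$ and $W\le Cn^2$ whose output law is the Swiss roll $\nu_n$ of Section 6. This law has a smooth positive density. It gives mass at least $1-e^{-n^2/10}$ to an open spiral sheet $U$, on which its density is at most $Cn^4$.*

The lower bounds allow approximate transport. For a map $T$, define

$$\delta=\mathrm{TV}(T_\#\gamma,\nu_n)+e^{-n^2/10}.$$

**Theorem 2 (Tradeoff in the Plane).** *Let $d=2$. A flow whose output density is at most $H\ge1$ on $U$ satisfies*

$$3K+W\ \ge\ \tfrac38\log(1/\delta)-C\log(nH).$$

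*Consequently the infimum of $K+W$ over flows to $\nu_n$ is $\Theta(n^2)$, and every irrotational flow to $\nu_n$ has $e^K\ge e^{cn^2}$.*

The proof has three steps. A mass estimate confines the image of a large ball to $U$. A secant argument then shows that some tangent vector is turned through a large angle. Finally, the change of variables formula bounds this angle in terms of $K$, $W$ and $\log H$. Details are in Appendix A.

For $d\ge3$ a tangent vector has no winding number, so a different invariant is needed.

**Theorem 3 (Tradeoff in Higher Dimensions).** *Let $d\ge3$. A flow with $\delta\le n^{-4d}$ and output density at most $n^5$ on $U$ satisfies*

$$e^{CK}\log(W+\log n)\ \ge\ c\log n .$$

*In particular, every irrotational flow to $\nu_n$ has $e^K\ge(\log n)^c$, and every flow to $\nu_n$ with $K\le1$ has $W\ge n^c$.*

We first find a flat patch of the source that is mapped almost affinely onto the unrolled sheet, over a long range of scales. The chords of this patch sweep out no solid angle at time zero and a large solid angle at the end. Stokes' theorem bounds the change by the motion of a family of boundary chords. Details are in Appendix B.

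### 3.2 Two-Sided Strain

The field of Theorem 1 compresses strongly. Vorticity remains necessary when the entire strain tensor is small, which is the setting of regime (A) in [2].

**Theorem 4 (Infinite Separation).** *For every $d\ge2$ and $\varepsilon>0$ there is a smooth, bounded, autonomous, divergence-free field with $\|S\|\le\varepsilon$ whose output law $\nu$ has the following property: every flow to $\nu$ has $\Sigma+W=\infty$.*

Thus $\nu$ has a smooth positive density and is an $e^\varepsilon$-bi-Lipschitz image of $\gamma$, yet no field with a time-integrable Lipschitz constant reaches it. The proof is in Appendix C. It uses the fact that, far in the tail, a bi-Lipschitz transport must nearly match the level sets of the two densities.

## 4 Connection to Optimal Transport

The OT velocity is irrotational [2]. So are the flow matching velocity with independent standard Gaussian noise [5] and the velocity of the Kim–Milman heat flow [6]. Theorems 2–4 apply to each of these whenever it is a flow in our sense, and to any other construction based on gradient fields.

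A large amplification factor is a statement about an error bound. In the plane we can also bound the actual sensitivity of a sampler.

**Theorem 5 (Steps versus Sensitivity).** *Let $d=2$. Let $T$ be a composition of $N$ Euler steps $x\mapsto x+h_k\nabla\phi_k(x)$, with $\phi_k\in C^2$ and $I+h_k\nabla^2\phi_k\succ0$ everywhere. If $T$ is $L$-Lipschitz with $L\ge1$, and $\delta\le c$, then*

$$L\ge c\,n^{-3}\delta^{-3/8}\qquad\text{or}\qquad N\ge\tfrac1{10}\,n\sqrt{\log(1/\delta)} .$$

*Proof sketch.* A positive definite matrix turns every vector by less than $\pi/2$. This replaces the strain estimate in the proof of Theorem 2. See Appendix A. ∎

**Remark.** One Euler step integrates the OT field exactly [2]. By Theorem 5, an exact sampler of this kind for $\nu_n$ with fewer than $cn^2$ steps has Lipschitz constant at least $e^{cn^2}$. The transport of Theorem 1 is $1$-Lipschitz.

## 5 Implications for Regularization

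The regularizer of [2] penalizes the mean square of $\Omega$ rather than its supremum. The vorticity forced by $\nu_n$ is visible to this penalty.

**Proposition 6 (The Vorticity Penalty Cannot Be Small).** *Let $d=2$. Every flow to $\nu_n$ with $K\le n/30$ satisfies*

$$\mathbb E_{x\sim\gamma}\int_0^1\|\Omega(t,X_tx)\|_F^2\,dt\ \ge\ c\,n^2e^{-K}.$$

The proof is in Appendix A. Among flows that fit this target exactly, a bounded vorticity penalty therefore forces an amplification factor of at least $cn^2$, although the factor one is attainable.

## 6 Swiss Roll: Exact Computation

**The field.** Fix a smooth nondecreasing function $a$ with $a=0$ on $(-\infty,0]$, $a=1$ on $[1,\infty)$, and $a'>0$ on $(0,1)$. Fix a smooth nonincreasing function $b$ with $b=1$ on $(-\infty,\frac13]$ and $b=0$ on $[\frac23,\infty)$. Choose $\kappa\in(0,1]$ with $aa'\ge54\kappa^2(b')^2$, and set

$$r_0=\frac{\kappa}{2n},\qquad g=\frac{r_0}{n},\qquad\omega=(1+g)n .$$

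Write $\zeta=re^{i\theta}$. For times $\tau\in[0,4n]$, let

$$\dot r=-a(\xi),\qquad\dot\theta=-\omega\, b(\xi),\qquad\dot z=0,\qquad\text{where }\ \xi=\frac{r-r_0-g\tau}{r_0}.$$

This describes a spinning drum of slowly growing radius $r_0+g\tau$ that draws in the surrounding material. The field is a rigid rotation near $r=0$, and it is smooth and uniformly Lipschitz.

Let $\Phi_\tau$ be its solution map. We feed in the Gaussian from distance $2n$:

$$X_t(x)=\Phi_{4nt}(x+2ne_1)-2n(1-t)e_1,\qquad G=X_1,\qquad\nu_n=G_\#\gamma .$$

The translation and the time change do not affect $K$ or $W$. The map $G$ is a smooth diffeomorphism, so $\nu_n$ has a smooth positive density.

**Strain and vorticity.** In the polar frame, the nonzero block of the strain is

$$S=-\begin{pmatrix}a'/r_0&r\omega b'/(2r_0)\\ r\omega b'/(2r_0)&a/r\end{pmatrix}.$$

Where $b'\neq0$ we have $r\le6r_0$. Since $\omega r_0\le\kappa$, the determinant there is at least $(aa'-54\kappa^2(b')^2)/(6r_0^2)\ge0$. Hence $S\preceq0$ everywhere and $K=0$. Also $\|\Omega\|=\omega|b+rb'/(2r_0)|\le Cn$, so $W\le Cn^2$.

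**The final map.** Along a trajectory, $r_0\dot\xi=-(a(\xi)+g)$, which is an autonomous equation. A particle starting at radius $r\in(n,3n)$ therefore reaches the drum at time

$$\tau(r)=\frac{r-2r_0}{1+g}+r_0\int_0^1\frac{d\xi}{a(\xi)+g}<4n .$$

The angle it has gained by then does not depend on $r$. Afterwards it rotates rigidly. So, for a constant $\theta_0$,

$$\Phi_{4n}(re^{i\theta},z)=\big(R(r)\,e^{i(\theta+nr+\theta_0)},z\big),\qquad R(r)=r_0+g\tau(r).\tag{2}$$

Here $R\in[r_0,5r_0]$, and $R'=g/(1+g)$ is of order $n^{-2}$.

Let $U$ be the image under $\Phi_{4n}$ of $\{n<r<3n,\ |\theta|<\pi/6\}$. It contains $G(B_n)$. On $U$ we use the coordinates $(s,\theta,z)$, where $(r,\theta)$ refers to the preimage and $s=r+(\theta+\theta_0)/n$. Thus $s$ runs along the roll, $\theta$ across its thickness, and $z$ along its axis.

**Lemma 7 (Geometry of the Roll).**

*(a) A point of $U$ has the form $(Re^{ins},z)$ with $c/n\le R\le C/n$, and $|\nabla s|\le C$ on $U$.*

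*(b) If two points of $U$ have $s_2-s_1\ge3/n$, then $R_2-R_1\ge cn^{-3}$.*

*(c) The density of $\nu_n$ on $U$ is at most $Cn^4$. The image of $\nu_n|_U$ under $(s,z)$ has density at most $C$.*

*(d) For some $s_*\in\mathbb R$ and all $x\in B_n$, $\ |s(Gx)-s_*-x_1|\le|x_2|+1$.*

*(e) If $T$ is $L$-Lipschitz with $L\ge1$, and $Tx\notin U$, then $(n^3L)^d\ge c\,e^{-|x|^2}/\delta$.*

*Proof.* (a) By (2), $ns$ is a branch of $\arg\zeta$, so $|\nabla s|=1/(nR)$.

(b) The initial radii differ by at least $(3-\pi/3)/n$, and $R'\ge cn^{-2}$.

(c) The Jacobian determinant of (2) is $RR'/r\ge cn^{-4}$. In the coordinates $(s,\theta,z)$ the density of $\nu_n$ is at most $3n\exp(-\frac12n^2\sin^2\theta)$, whose integral over $|\theta|<\pi/6$ is bounded.

(d) Take $s_*=2n+\theta_0/n$ and use $r=|(2n+x_1,x_2)|$.

(e) On $B_n$ we have $\|DG\|\le1$ and $\det DG\ge cn^{-4}$, so $\|(DG)^{-1}\|\le Cn^4$. Any path from $G(B_{n/2})$ to the boundary of $G(B_n)$ therefore has length at least $cn^{-3}$. So $T$ maps the ball of radius $cn^{-3}/L$ about $x$ outside $G(B_{n/2})$. Since $\gamma(|x|\ge n/2)\le e^{-n^2/10}$, this ball has Gaussian mass at most $\delta$. Its mass is also at least $c(n^3L)^{-d}e^{-|x|^2}$. ∎

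This completes the proof of Theorem 1.

## 7 Related Work

**Vorticity in generative flows.** The closest work besides [2] is that of Obzherin and Khrulkov [7]. They fix the probability path and the solver, and show that adding rotation can improve the law produced by finitely many steps. Liu, Olszewski and Xu [5] find empirically that a gradient constraint hurts when the exact regression field is rotational. Our bounds fix only the two endpoint laws. To our knowledge, no separation between rotational and irrotational flows was known in that setting.

**Lipschitz transport.** Integrating a one-sided bound on a gradient velocity is the standard way to prove that heat flow maps are Lipschitz [6, 8, 9]. Theorems 2 and 3 show that this method can fail along every path, even when a contraction exists. Lower bounds for multimodal or heavy-tailed targets [10, 11] apply to all transport maps, so they cannot distinguish the two classes of flows.

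**Rotation and strain.** The study of how much rotation a given strain permits goes back to John [12]. Freedman and He [13] showed that a logarithmic spiral map needs many factors of small distortion. Abdelgalil and Georgiou [14] study the maps generated by composing optimal transports. These works concern maps, whereas we must handle every map with a given pushforward. The slow spiral in Theorem 4 is the classical example from this literature. Chodosh et al. [15] use the turning of a boundary curve to prove discontinuity of planar OT maps, which is related to the case $N=1$ of Theorem 5.

**Tools.** Lemma 9 adapts Hopf's secant proof of the Umlaufsatz [16]. The selection of scales in Appendix B is a quantitative differentiation argument in the spirit of Jones [17], and the solid angle used there is Gauss's linking integral.

## 8 Discussion

**What is bounded.** Theorems 2–4 bound strain and vorticity, and hence limit what logarithmic norm estimates and Jacobian regularization can deliver. They do not bound the Euler error itself, which is zero for exact OT fields. Theorem 5 concerns actual sensitivity, but only in the plane.

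**Sharpness.** The order $n^2$ of $K+W$ in Theorem 2 is attained. We have not shown that an irrotational flow attains it. For $d\ge3$, the vorticity needed when $K\le1$ lies between $n^c$ and $Cn^2$. We do not know whether the rate $(\log n)^c$ for irrotational flows is optimal.

**Limitations.** The Swiss roll bounds need total variation error below a fixed inverse power of $n$. The obstruction in Theorem 4 lies in the far tail and requires exact transport. We make no claim about how often these effects occur in trained models.

## 9 Conclusion

Vorticity does not appear in the amplification factor of a given field, but it affects which amplification factors are attainable for a given target. In every dimension $d\ge2$, forbidding it can raise the best attainable factor from one to an arbitrarily large value.

## Appendix A. Complete Proofs: The Plane

### A.1 Compression Is Recorded in the Density

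**Lemma 8.** *For every flow in $\mathbb R^d$ and every $x$,*

$$\int_0^1\|S(t,X_tx)\|\,dt\le(d+1)K+\log\frac{p(Tx)}{\gamma(x)}.$$

*Proof.* Let $\mu(t)=\sup_x\lambda_{\max}(S)_+$. Since $\mu I-S\succeq0$, we have

$$\|S\|\le\mu+\operatorname{tr}(\mu I-S)=(d+1)\mu-\operatorname{div}v .$$

Integrate along the trajectory and use $\int_0^1\operatorname{div}v\,dt=\log\det DT(x)$. ∎

### A.2 Transports Must Wind

In this subsection $T:\mathbb R^2\to\mathbb R^2$ is injective and $C^1$, with nonsingular derivative.

**Lemma 9.** *Let $x(\tau)=x+\tau e$, for $\tau_0\le\tau\le\tau_1$, be a segment that $T$ maps into $U$. Put $\sigma(\tau)=s(Tx(\tau))$, and let $\alpha(\tau)$ be a continuous argument of $DT(x(\tau))e$. If $\sigma(\tau_0)\le\sigma(\tau)\le\sigma(\tau_1)$ for all $\tau$, then*

$$\big|\alpha(\tau_1)-\alpha(\tau_0)-n(\sigma(\tau_1)-\sigma(\tau_0))\big|\le\pi .$$

*Proof.* The arc $\Gamma(\tau)=\log|Tx(\tau)|+in\sigma(\tau)$ satisfies $e^{\Gamma(\tau)}=Tx(\tau)$, so it is simple and regular. The secant $(\Gamma(\tau')-\Gamma(\tau))/(\tau'-\tau)$ therefore extends to a continuous nonvanishing function on the triangle $\tau_0\le\tau\le\tau'\le\tau_1$. It has a continuous argument there.

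On the two sides $\tau=\tau_0$ and $\tau'=\tau_1$, the secant lies in the closed upper half-plane. So its arguments at $(\tau_0,\tau_0)$ and $(\tau_1,\tau_1)$ differ by at most $\pi$. On the diagonal the secant is $\Gamma'=e^{-\Gamma}DT\,e$, and $\alpha-n\sigma$ is a continuous argument of it. ∎

**Lemma 10.** *Suppose $T$ is $L$-Lipschitz with $L\ge1$, and $\delta\le c$. Let $r=\frac12\sqrt{\log(1/\delta)}$. Then either $L\ge cn^{-3}\delta^{-3/8}$, or there is a unit vector $e$ such that every continuous argument of $DT\,e$ on $B_r$ has oscillation at least $2nr/3$.*

*Proof.* Note that $r\le n/6$, and that $r$ exceeds any prescribed constant when $\delta$ is small enough. If $T(B_r)\not\subset U$, Lemma 7(e) gives the first alternative. Otherwise consider

$$A_\pm(r)=\{x:\ r/2\le\pm x_1\le r/2+1,\ |x_2|\le1\}.$$

These sets have Gaussian mass at least $ce^{-(r/2+1)^2/2}$. This exceeds $\gamma(B_r^c)+\delta=e^{-r^2/2}+e^{-4r^2}$. Hence $T(B_r)$ meets both $G(A_+(r))$ and $G(A_-(r))$.

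By Lemma 7(d), $s\circ T$ varies by at least $r-4$ on some segment in $B_r$. Apply Lemma 9 from a minimum point to a maximum point on this segment. The oscillation is at least $n(r-4)-\pi\ge2nr/3$. ∎

### A.3 Proofs of Theorems 2 and 5

For a flow and a unit vector $e$, let $\mathrm{rot}_e(x)$ be the net change of $\arg(DX_t(x)e)$ over $t\in[0,1]$. Then $\arg e+\mathrm{rot}_e$ is a continuous argument of $DT\,e$. Since $\partial_tDX_t=\nabla v\,DX_t$,

$$|\mathrm{rot}_e(x)|\le\int_0^1\big(\|S\|+\|\Omega\|\big)(t,X_tx)\,dt.\tag{3}$$

*Theorem 2.* We may assume $\delta\le c$, since otherwise the right side is negative for large $C$. Apply Lemma 10 with $L=e^K$. The first alternative gives the claim directly. In the second, $T(B_r)\subset U$ and $|\mathrm{rot}_e(x)|\ge nr/3\ge2r^2$ for some $x\in B_r$. By (3) and Lemma 8,

$$2r^2\le W+3K+\log(2\pi H)+r^2/2 .$$

This gives the claim, because $\frac32r^2=\frac38\log(1/\delta)$. For a flow to $\nu_n$, take $\delta=e^{-n^2/10}$ and $H=Cn^4$. Theorem 1 supplies the matching upper bound. ∎

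*Theorem 5.* Each step is the gradient of a strictly convex function, so it is injective. Its derivative turns any nonzero vector by an angle in $(-\pi/2,\pi/2)$, and this angle depends continuously on the point and the vector. Summing over the steps gives a continuous argument of $DT\,e$ with oscillation at most $N\pi$. Now apply Lemma 10. ∎

### A.4 Proof of Proposition 6

Fix a centered square $Q$ with $\gamma(Q^c)\le\frac12\gamma(A_+(6))$. By Lemma 7(e), $T(Q)\subset U$. By Lemma 7(d), both sets

$$Q_\pm=\{x\in Q:\pm(s(Tx)-s_*)\ge1\}$$

have area at least $c$.

Take $x\in Q_+$ and $y\in Q_-$. The vertical chord of $Q$ through $x$ meets the horizontal chord through $y$, so $s\circ T$ varies by at least $1$ on one of them. Therefore this holds on all vertical chords meeting $Q_+$, or on all horizontal chords meeting $Q_-$. Either family has transverse measure at least $c$. Let $e$ be its direction, and note that $\mathrm{rot}_{-e}=\mathrm{rot}_e$.

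Follow one such chord from a minimum point of $\sigma=s\circ T$ to a maximum point. At each point where $\sigma$ equals its running maximum, Lemma 9 gives $|\mathrm{rot}_e-n\sigma-k|\le\pi$, where $k$ depends only on the chord. The values of $\sigma$ at these points cover an interval of length $1$. A subset of this interval of measure at least $1/2$ satisfies $|n\sigma+k|\ge n/4$. Since $\sigma$ is $Ce^K$-Lipschitz, $|\mathrm{rot}_e|\ge n/4-\pi$ on a subset of the chord of length at least $ce^{-K}$.

By Fubini's theorem this inequality holds on a subset of $Q$ of Gaussian mass at least $ce^{-K}$. There Lemma 8 gives $\int\|S\|\,dt\le3K+C\log n\le n/8$, so (3) gives $\int\|\Omega\|\,dt\ge n/10$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Complete Proofs: Higher Dimensions

We prove Theorem 3. Put

$$m=d-1,\qquad L=C_0e^K,\qquad\Theta=W+\log n,$$

where $C_0=C_0(d)$ is large. Write $P_1\lesssim P_2$ for $P_1\le L^CP_2$. The goal is $\log n\lesssim\log\Theta$, so we may assume $L\le\log n$ and $W<\infty$.

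By Lemma 7(e), $T$ maps $[-2,2]^d$ into $U$. By Lemma 8, $\int_0^1\|\nabla v(t,X_tx)\|\,dt\le C\Theta$ on this cube. Integrating $\partial_tDX_t=\nabla v\,DX_t$ along a segment gives

$$\int_0^1|\partial_t(X_ty-X_tx)|\,dt\lesssim\Theta\,|y-x|\qquad(x,y\in[-2,2]^d).\tag{4}$$

### B.1 A Flat Face with a Large Image

The map $F=(s,z)\circ T:[-2,2]^d\to\mathbb R^m$ is $C^1$ and $Ce^K$-Lipschitz. Let $Q=[-1,1]^d$. By Lemma 7(c),

$$C|F(Q)|\ge\nu_n(T(Q))\ge\gamma(Q)-\delta\ge c,$$

where $|\cdot|$ denotes Lebesgue measure.

Moreover $F(Q)=F(\partial Q)$. To see this, maximize $\theta\circ T$ over a fiber of $F$ in $Q$. The map $(s,\theta,z)\circ T$ is open, so a maximizer cannot lie in the interior of $Q$. Hence some face $P$ of $Q$ has $|F(P)|\ge c_1$, where $c_1=c_1(d)>0$.

Identify the hyperplane of $P$ with $\mathbb R^m$, so that $P=[-1,1]^m$. On this hyperplane, let $f$ be $F-F(0)$ times a smooth cutoff that equals $1$ on $P'=[-\frac32,\frac32]^m$ and is supported in $(-2,2)^m$. Then $f$ is $L$-Lipschitz and $|f(P)|\ge c_1$.

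### B.2 Selecting a Range of Scales

Set

$$\eta=L^{-2m-2},\qquad\lambda=c_2\,\eta(\eta/L)^m,\qquad M=\lceil L^{m+3}/\lambda^2\rceil,\qquad N=\lfloor n^{1/(M+1)}\rfloor,$$

with $c_2=c_2(d)$ small. We have $M\lesssim1$ and $n\le(N+1)^{M+1}$. It therefore suffices to prove

$$N\lesssim\Theta^2.\tag{5}$$

We may assume $N\ge L^2/\eta^2$.

Let $f_j$ be $f$ convolved with the Gaussian of standard deviation $N^{-j}$. The Fourier multipliers lie in $[0,1]$ and increase with $j$, so

$$\sum_{j\ge0}\|Df_{j+2}-Df_j\|_2^2\le2\|Df\|_2^2\le CL^2 .$$

Choose $0\le j<M$ such that $\tilde f=f_{j+2}-f_j$ has $\|D\tilde f\|_2^2\le CL^2/M$. Define an upper and a lower scale by

$$\rho=N^{-j-1},\qquad h=L^2\rho/N,\qquad\text{so that}\quad L^2/n\le h\le\eta^2\rho .$$

Let $\mathcal B$ be the set where the Hardy–Littlewood maximal function of $|D\tilde f|$ exceeds $\lambda$. The $L^2$ maximal inequality gives $|\mathcal B|\le CL^2/(M\lambda^2)$. Hence $|f(\mathcal B)|\le L^m|\mathcal B|\le c_1/4$.

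Let $x\notin\mathcal B$. Integrating along rays shows that the mean of $|\tilde f-\tilde f(x)|$ over any ball $B(x,r)$ is at most $\lambda r$. It follows that $|\tilde f(y)-\tilde f(x)|\le\eta|y-x|$ for all $y$. Indeed, $\tilde f$ is $2L$-Lipschitz, so a violation at $y$ would give $|\tilde f-\tilde f(x)|\ge\eta|y-x|/2$ on the ball $B(y,\eta|y-x|/(4L))$. For small $c_2$, this contradicts the bound on the mean with $r=2|y-x|$.

We also have $|f-f_{j+2}|\le CL\rho/N$ and $\|D^2f_j\|\le CL/(N\rho)$. Combining these estimates, for $x\notin\mathcal B$ and $|y-x|\le\rho/\eta$,

$$|f(y)-f(x)-Df_j(x)(y-x)|\le2\eta|y-x|+h/100.\tag{6}$$

### B.3 Two Anchor Points

For $(\sigma,\xi)\in\mathbb R\times\mathbb R^{d-2}$, let

$$k(\sigma,\xi)=n^{-3}+\operatorname{dist}\big(\sigma,\tfrac{2\pi}n\mathbb Z\big)+|\xi| .$$

By Lemma 7(a) and (b), two points of $U$ whose $(s,z)$ coordinates differ by $(\sigma,\xi)$, with $|\sigma|\ge3/n$, are at distance at least $c\,k(\sigma,\xi)$. For $y\in\mathbb R^m$ put

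$$I(y)=\int_{P'}\mathbf 1\{|f(x)-y|\le10h\}\;k(f(x)-y)^{-m}\,dx .$$

Then $\int I\,dy\le Cnh\log n$, because $O(nh)$ points of $\frac{2\pi}n\mathbb Z$ are involved and each contributes $O(\log n)$. By Markov's inequality, for a large enough constant $C$ the set

$$E=f(\mathcal B)\cup\{I>Cnh\log n\}$$

has measure at most $c_1/2$.

Divide $P$ into cubes of side $\rho$. One of them, $P_0$, satisfies $|f(P_0)\setminus E|\ge c\rho^m$. The set $f(P_0)$ has diameter at most $CL\rho$. By Fubini's theorem along the $s$-axis, there are $x^1,x^2\in P_0$ with

$$f(x^1),f(x^2)\notin E,\qquad f(x^2)-f(x^1)=\ell e_1,\qquad cL^{1-m}\rho\le\ell\le CL\rho .$$

In particular $x^1,x^2\notin\mathcal B$ and $h\le\ell/10$.

Let $A=Df_j(x^1)$. By (6), $f(P_0)$ lies in a slab of width $C(\sigma_{\min}(A)+\eta)\rho$, where $\sigma_{\min}$ is the least singular value. Comparing volumes gives $\sigma_{\min}(A)+\eta\ge cL^{1-m}$. Hence $\|A^{-1}\|\le L^m$. Also $\|A\|\le L$ and $\|Df_j(x^2)-A\|\le\eta$.

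Define an affine map on $\mathbb R\times\mathbb R^{d-2}$ by

$$\iota(w,u)=x^1+\frac w\ell(x^2-x^1)+A^{-1}(0,u).$$

Applying (6) to $x^1,x^2$ gives $\|A\,D\iota-\mathrm{Id}\|\le C\eta L^{m-1}\le10^{-3}$. So $\|D\iota\|\le2L^m$ and $\|(D\iota)^{-1}\|\le2L$. For $|p|\le2\ell$, the point $\iota p$ is within $\rho/\eta\le\frac12$ of both anchors, and so lies in $P'$.

By (6), the map $\varphi=f\circ\iota$ satisfies

$$|\varphi(p)-\varphi(o)-(p-o)|\le\frac{|p-o|+h}{100}\qquad\big(o\in\{0,\ell e_1\},\ |p|\le2\ell\big),\tag{7}$$

and $\varphi(\ell e_1)-\varphi(0)=\ell e_1$.

### B.4 A Family of Chords

Let $w_1,w_2\in[h,2h]$, to be chosen below. Consider the cylinder

$$Z=[0,3\ell]\times\{u\in\mathbb R^{d-2}:|u|\le\ell\}.$$

We assign a pair $(p,q)$ to each point of $Z$. On each third of $[0,3\ell]$, the listed parameter moves at constant speed.

| Third | $p$ | $q$ | Parameter |
|---|---|---|---|
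| first | $(0,0)$ | $(w,u)$ | $w$ from $w_1$ to $\ell$ |
| second | $(0,-\tau u)$ | $(\ell,(1-\tau)u)$ | $\tau$ from $0$ to $1$ |
| last | $(\ell-w,-u)$ | $(\ell,0)$ | $w$ from $\ell$ to $w_2$ |

This assignment is $C$-Lipschitz. Setting $w=\ell$ on the second third, we have $q-p=(w,u)$ and $h\le w\le\ell$ throughout. Write $\varphi(q)-\varphi(p)=(\sigma,\xi)$. By (7),

$$|(\sigma,\xi)-(w,u)|\le(w+|u|)/20.\tag{8}$$

Let $R_p,s_p$ and $R_q,s_q$ be the coordinates of $T\iota p$ and $T\iota q$. There are two cases:

- **(I)** If $|u|\ge w$, then $|\xi|\ge|u|/2\ge1/n$.
- **(II)** If $|u|\le w$, then $\sigma\ge w/2\ge3/n$, and so $R_q>R_p$.

For $t\in[0,1]$, define the chord $\Delta_t=X_t\iota q-X_t\iota p$, which is nonzero. Thus

$$\Delta_1=(R_qe^{ins_q}-R_pe^{ins_p},\ \xi).$$

Put $\Delta_2=(e^{ins_q}/n,\ \xi)$, and interpolate linearly for $t\in[1,2]$. We claim that on $Z$, for all $t\in[0,2]$,

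$$|\Delta_1|\lesssim|\Delta_t|,\qquad\|\nabla_Z\Delta_t\|\lesssim1,\qquad\int_0^2|\partial_t\Delta_t|\,dt\lesssim\Theta\,(w+|u|).\tag{9}$$

For $t\le1$ these bounds follow from (1) and (4). For $t\in[1,2]$, the second follows from Lemma 7(a), and the third from $|\Delta_2-\Delta_1|\le C/n$. For the first bound in case (I), note that $|\Delta_t|\ge|\xi|$ and $|\Delta_1|\le|\xi|+C/n\le C|\xi|$. In case (II), the complex components of $\Delta_1$ and $\Delta_2$ have nonnegative inner product, and the modulus of the second is at least $c$ times that of the first. Every convex combination of them therefore has modulus at least $c$ times that of the first.

Next we choose $w_1,w_2$ so that

$$J:=\int_{\partial Z}\frac{w+|u|}{|\Delta_1|^{d-1}}\ \lesssim\ nh\log n.\tag{10}$$

By case (I), the lateral boundary $|u|=\ell$ contributes $O(1)$. The parts of the two ends with $|u|\ge w_i$ contribute $O(\log(\ell/h))=O(\log n)$. By case (II), the rest of the $i$-th end contributes at most

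$$Ch\int_{|u|\le w_i}k(\sigma,\xi)^{-m}\,du .$$

On that part, one endpoint of the chord is the anchor $x^i$, and $|(\sigma,\xi)|\le10h$. Average over $w_i\in[h,2h]$ and change variables by $\iota$. Since $k$ is even, the average is at most

$$C|\det D\iota|^{-1}I(f(x^i))\lesssim nh\log n .$$

So suitable $w_1,w_2$ exist.

### B.5 The Solid Angle

Let $\varpi$ be the solid angle form on $\mathbb R^d\setminus\{0\}$:

$$\varpi_y(y_1,\dots,y_{d-1})=\frac{\det(y,y_1,\dots,y_{d-1})}{|y|^d}.$$

It is closed and invariant under dilations. Put $\mathcal A(t)=\int_Z\Delta_t^*\varpi$. All maps here are continuous and piecewise $C^1$, so Stokes' theorem applies piece by piece.

*Upper bound.* The map $\Delta_0$ takes values in a linear hyperplane, so $\mathcal A(0)=0$. Stokes' theorem on $[0,2]\times Z$, together with (9), gives

$$|\mathcal A(2)|\le\int_{\partial Z}\int_0^2\frac{|\partial_t\Delta_t|\,\|\nabla_Z\Delta_t\|^{d-2}}{|\Delta_t|^{d-1}}\,dt\ \lesssim\ \Theta J.\tag{11}$$

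*Lower bound.* Put $\psi=n(s_q-s(Tx^1))$ and $y=n\xi$. Up to a fixed rotation, $n\Delta_2=(e^{i\psi},y)$. Therefore

$$\Delta_2^*\varpi=\pm\,d\psi\wedge\beta,\qquad\beta=(1+|y|^2)^{-d/2}\,dy_1\wedge\dots\wedge dy_{d-2}.$$

Since $\beta$ is closed, $\mathcal A(2)=\pm\int_{\partial Z}\psi\beta$.

Let $Z_*$ be the part of the last end of $Z$ where $|\xi|<\ell/2$. On that end $\psi=n\ell$. By (8), the map $u\mapsto\xi$ on that end moves each point of the sphere $|u|=\ell$ by at most $\ell/10$. So it has degree one over the ball $|\xi|<\ell/2$, and

$$\Big|\int_{Z_*}\psi\beta\Big|=n\ell\int_{|y|<n\ell/2}(1+|y|^2)^{-d/2}\,dy\ \ge\ c\,n\ell .$$

On $\partial Z\setminus Z_*$ we have $|\psi|\le Cn(w+|u|)$. On the first end this follows from (8), since $\psi=n\sigma$ there. On the remaining parts, $|\psi|\le Cn\ell$ by (7), while $w+|u|\ge c\ell$.

Finally, $|\Delta_1|\le|\xi|+C/n$ gives

$$|\beta|\lesssim n^{d-2}(1+n|\xi|)^{1-d}\lesssim n^{-1}|\Delta_1|^{1-d}.$$

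So the contribution of $\partial Z\setminus Z_*$ is $\lesssim J$.

Comparing with (11) and using (10),

$$n\ell\lesssim\Theta J\lesssim\Theta\,nh\log n .$$

Hence $N\lesssim\ell/h\lesssim\Theta\log n\le\Theta^2$. This proves (5), and with it Theorem 3. ∎

## Appendix C. Complete Proofs: Two-Sided Strain

We prove Theorem 4.

### C.1 The Target

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put

$$\vartheta_j(r)=\varepsilon\int_r^\infty\chi(u)\,(1-\chi(ju))\,\frac{du}u,\qquad\vartheta(r)=\varepsilon\int_r^\infty\chi(u)\,\frac{du}u .$$

Then $\vartheta_j(r)\to\vartheta(r)$ for each $r>0$, and $\vartheta(r)\to\infty$ as $r\to0$. Define

$$v(\zeta,z)=\Big(\sum_{j\ge1}i\,\vartheta_j(|\zeta-3j|)\,(\zeta-3j),\ 0\Big).$$

The summands are smooth, divergence-free and uniformly bounded, and their supports are disjoint. The strain of the $j$-th summand has norm $r|\vartheta_j'(r)|/2\le\varepsilon$.

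In this appendix $G$ denotes the time-one map of this field. It rotates the circle $|\zeta-3j|=r\le1$ by the angle $\vartheta_j(r)$. It preserves volume, so $\nu=G_\#\gamma$ has density $\gamma\circ G^{-1}$.

### C.2 A Limit in the Tail

Suppose a flow $X_t$ to $\nu$, with field $\hat v$, has $\Sigma+W<\infty$. Let $\Lambda(t)=\int_0^t\sup_x\|\nabla\hat v\|$ and $L=e^{\Lambda(1)}$. All its transition maps are $L$-bi-Lipschitz bijections. The change of variables formula gives

$$\big|\,|T^{-1}y|^2-|G^{-1}y|^2\,\big|\le2d\Lambda(1)\qquad(y\in\mathbb R^d).\tag{12}$$

Let $y_j=(3j,0)$ and $x_j=T^{-1}y_j$. Since $G$ fixes $y_j$, (12) shows that $x_j/(3j)$ converges along a subsequence to a unit vector $e$. Consider the maps

$$Y^j_t(y)=X_tT^{-1}(y_j+y)-X_tx_j .$$

They fix the origin, are $L$-bi-Lipschitz, and satisfy $Y^j_1=\mathrm{id}$ and

$$\operatorname{Lip}(Y^j_t-Y^j_{t'})\le L|\Lambda(t)-\Lambda(t')|.\tag{13}$$

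By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to maps $Y_t$ with the same properties. Compare (12) at $y_j+y$ and at $y_j$, divide by $6j$, and pass to the limit. This gives

$$\langle e,Y_0(\zeta,z)\rangle=\operatorname{Re}\big(\zeta\, e^{-i\vartheta(|\zeta|)}\big)\qquad(|\zeta|\le1),\tag{14}$$

where the right side is $0$ at $\zeta=0$.

### C.3 Winding about the Axis

By Rademacher's theorem there is a point $z_0$ at which $z\mapsto Y_t(0,z)$ is differentiable for all rational $t$. By (13), it is differentiable there for every $t$, uniformly in $t$, and its derivative $A_t$ is continuous in $t$. Also $|A_tk|\ge|k|/L$ for all $k$.

Choose linear maps $\pi_t:\mathbb R^d\to\mathbb C$, continuous in $t$, that vanish on the range of $A_t$ and are isometric on its orthogonal complement, with $\pi_1(\zeta,z)=\zeta$. When $d=2$, take $\pi_t=\mathrm{id}$.

Along the spiral $\zeta_r=re^{i\vartheta(r)}$, put

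$$V(t,r)=Y_t(\zeta_r,z_0)-Y_t(0,z_0),\qquad w(t,r)=\pi_tV(t,r)/r .$$

The orthogonal projection of $V(t,r)$ onto the range of $A_t$ is $A_tk$ for some $|k|\le L^2r$. Hence, uniformly in $t$,

$$|\pi_tV(t,r)|=|Y_t(\zeta_r,z_0)-Y_t(0,z_0+k)|+o(r)\ge r/L-o(r).$$

So $|w|\ge1/(2L)$ on $[0,1]\times(0,r_1]$ for some $r_1\in(0,1)$. On this set $w$ has a continuous argument $\alpha(t,r)$ with $\alpha(1,r)=\vartheta(r)$.

By (13) and the continuity of $\pi_t$, the paths $t\mapsto w(t,r)$ are equicontinuous. They stay away from zero, so $\alpha(1,r)-\alpha(0,r)$ is bounded independently of $r$.

By (14) at $\zeta=0$, the vector $e$ is orthogonal to the range of $A_0$. By (14) at $\zeta=\zeta_r$, we then have $\langle\pi_0e,w(0,r)\rangle=1$. Thus $w(0,r)$ stays in an open half-plane, and $\alpha(0,r)$ is bounded. It follows that $\vartheta(r)=\alpha(1,r)$ is bounded as $r\to0$, which is a contradiction. ∎
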